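# Oversampling Lower Bounds at All Ranks up to n/2 for CUR Matrix Decomposition and the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral gap error bounds of Anderson, Du, Mahoney, Melgaard, Wu and Gu suggest that $k+O(1)$ columns and rows suffice for a near-optimal rank-$k$ approximation when the singular values decay rapidly. We show that this can fail on a single matrix at every large rank up to half its dimension. For each power of two $n$ we construct an orthonormal basis of $\mathbb R^n$, the *shifted Walsh basis*. Suppose a matrix has these right singular vectors, and its singular values satisfy $0<\sigma_{j+1}\le q\sigma_j$ with $q<1$. Then, simultaneously for all $\ell\le n/2$, every approximation from $\ell$ columns has squared spectral error at least $\frac1{17}\sqrt{(1-q^2)\ell}\,\sigma_{\ell+1}^2$. For $\sigma_j=\exp(-\kappa j^\theta)$ with fixed $\kappa>0$ and $0<\theta\le1$, the oversampling that this matrix needs for a constant factor spectral norm bound is $\Theta(k^{1-\theta}\log k)$ at every large $k\le n/2$. No matrix with the same spectrum needs a larger order. We also prove a Euclidean length–width inequality for real subspaces. It shows that the square root is optimal, in the limit of rapid decay, among examples that are hard both for a matrix and for its inverse.

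## 1 Introduction

The CUR matrix decomposition and the Nyström method approximate a matrix from a few of its own columns and rows. This restriction costs accuracy relative to the truncated SVD. The usual remedy is oversampling: for a target rank $k$, one selects $\ell=k+s$ columns and rows.

Anderson et al. [2] connected the choice of $s$ to the decay of the spectrum. Their *spectral gap error bounds* have the form

$$\|\mathbf A-\widetilde{\mathbf A}_k\|_\xi^2\le\|\mathbf A-\mathbf A_k\|_\xi^2+k(\mathcal C_\Omega+\mathcal C_\Psi)^2\sigma_{p+1}^2,\qquad \xi\in\{2,F\}.$$

Here $\widetilde{\mathbf A}_k$ is the rank-$k$ truncated CUR approximation, $k\le p<\ell$, and $\mathcal C_\Omega,\mathcal C_\Psi$ measure the quality of the selection. They interpret these bounds as supporting $s=O(1)$ under rapid decay. However, their deterministic estimates of $\mathcal C_\Omega$ and $\mathcal C_\Psi$ grow with the dimensions. One may therefore ask whether a better selection rule, or a better core matrix, would make constant oversampling sufficient.

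Most known lower bounds fix the rank first and then build a matrix for it [4, 5, 8, 11, 15]. So does the argument for prescribed spectra in [1, Section 4.2]. Such examples leave open the possibility that, on any given matrix, constant oversampling works at most ranks. The closest earlier result is the multiple-descent theorem of Dereziński, Khanna and Mahoney [7]. Given $0=k_0<k_1<\dots<k_t$ and $\delta>0$, they construct one matrix whose best $k_i$ columns lose a factor $(1-\delta)(k_i-k_{i-1})$ in squared Frobenius error, for each $i$. Their construction places sharp drops of the spectrum at the chosen ranks, and the bound is trivial when those ranks are consecutive.

We give a lower bound that grows at all ranks together. For $n$ a power of two, one explicit choice of right singular vectors gives

$$\|\mathbf A-\mathbf{CUR}\|_2^2\ \ge\ \tfrac1{17}\sqrt{(1-q^2)\,\ell}\ \|\mathbf A-\mathbf A_\ell\|_2^2\qquad\text{for all }\ell\le n/2,$$

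whenever $0<\sigma_{j+1}\le q\sigma_j$ for all $j$. The matrix $\mathbf C$ consists of any $\ell$ columns, and $\mathbf U$ and $\mathbf R$ are arbitrary. This determines the order of the necessary oversampling for exponential and stretched exponential spectra. For evenly spaced ranks $k_i=iM-1$, a variant of the construction improves the factor $M$ of [7] to order $M\sqrt i$.

We also ask whether the square root can be raised. Our basis is equally hard when its order is reversed, which corresponds to inverting the matrix. We prove that, as $q\to0$, no real basis loses more than $\sqrt n$ in both orders at complementary ranks. Without the requirement on the inverse, we do not know whether the best exponent is $1/2$, $1$, or in between. This gap affects only the constant in our oversampling bounds.

## 2 Preliminaries

This section fixes notation and states the known results that we use.

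### 2.1 The CUR Decomposition

Throughout, $\mathbf A\in\mathbb R^{m\times n}$ has rank $n$. For a set of columns $\mathbf C$ and a set of rows $\mathbf R$, let

$$\widetilde{\mathbf A}=\mathbf C\mathbf C^\dagger\mathbf A\mathbf R^\dagger\mathbf R .$$

Its rank-$k$ truncated SVD $\widetilde{\mathbf A}_k$ is the output of the StableCUR algorithm of [2]. The modified Nyström method is the case where $\mathbf A$ is positive definite and $\mathbf R=\mathbf C^T$. All of these approximations have the form $\mathbf{CX}$, and our lower bounds use nothing else about them.

### 2.2 Notation

Write the SVD as $\mathbf A=\mathbf Y\mathbf\Sigma\mathbf V^T$, with singular values $\sigma_1\ge\dots\ge\sigma_n>0$ and right singular vectors $v_1,\dots,v_n$. Let $L_d=\operatorname{span}(v_1,\dots,v_d)$ and $L_0=\{0\}$. Vector norms are Euclidean unless marked otherwise.

### 2.3 Notion of Optimality

The truncated SVD $\mathbf A_\ell$ is a best rank-$\ell$ approximation in both norms, and $\|\mathbf A-\mathbf A_\ell\|_2=\sigma_{\ell+1}$. For $0\le\ell<n$ we study the ratio

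$$\rho_\ell(\mathbf A)=\min_{\mathbf C,\mathbf X}\frac{\|\mathbf A-\mathbf{CX}\|_2^2}{\sigma_{\ell+1}^2},$$

where $\mathbf C$ ranges over sets of at most $\ell$ columns of $\mathbf A$. If $\sigma_{j+1}\le q\sigma_j$ for all $j$, the corresponding ratio of squared Frobenius norms is at least $(1-q^2)\rho_\ell(\mathbf A)$. Our benchmark is the volume sampling bound.

**Theorem 1.** (Deshpande, Rademacher, Vempala and Wang [8]) *For every $\ell$, every matrix has a set $\mathbf C$ of at most $\ell$ columns with*

$$\|\mathbf A-\mathbf C\mathbf C^\dagger\mathbf A\|_F^2\le(\ell+1)\sum_{j>\ell}\sigma_j^2 .$$

### 2.4 Elementary Vectors

A nonzero vector $z$ in a subspace $L\subseteq\mathbb R^n$ is *elementary in $L$* if every vector of $L$ supported within the support of $z$ is a multiple of $z$. Up to scaling, there are finitely many elementary vectors. A vector $z'$ *conforms* to $z$ if $z_i'z_i>0$ whenever $z_i'\ne0$.

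**Theorem 2.** (Rockafellar [16]) *Every nonzero $z\in L$ is a sum of elementary vectors of $L$ that conform to $z$.*

In particular, if $|S|<\dim L$, then some elementary vector of $L$ vanishes on the index set $S$.

## 3 Theoretical Results

We now present the construction and the bounds that follow from it. All proofs are in the Appendix.

### 3.1 The Shifted Walsh Basis

Let $\alpha,\beta>0$ be given by

$$\alpha^2=1-\frac1{\sqrt2},\qquad\beta^2=\frac1{\sqrt2}.$$

Starting from $\mathbf V_1=(1)$, Algorithm 1 defines an orthogonal matrix $\mathbf V_n$ for every power of two $n$.

---

**Algorithm 1** ShiftedWalsh (one doubling step)

**Input:** $\mathbf V_n=(v_1,\dots,v_n)$

**Output:** $\mathbf V_{2n}=(w_1,\dots,w_{2n})$

1. In $\mathbb R^n\oplus\mathbb R^n$, set $a_j=(v_j,0)$ and $b_j=(0,v_j)$.
2. Set $w_1=a_1$ and $w_{2n}=b_n$.
3. For $1\le j<n$, let $g_j$ be the member of the pair $\{a_{j+1},b_j\}$ with odd subscript, and $h_j$ the member with even subscript. Set
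$$w_{2j}=\alpha g_j+\beta h_j,\qquad w_{2j+1}=\beta g_j-\alpha h_j .$$

---

The ordinary Walsh basis pairs $a_j$ with $b_j$ and rotates by $45^\circ$. Hadamard matrices have been used for single-rank lower bounds in column selection [6]. Tracking a quantity through the sum and difference branches of such a recursion is an idea from the theory of polar codes [3, 13].

The ordinary recursion makes some ranks hard and leaves others easy. The shift in step 3 always pairs a harder index with an easier one. We choose the angle so that the lower bounds for both kinds of index grow by the same factor $\sqrt2$ at each doubling.

### 3.2 Simultaneous Lower Bounds

**Bound at Every Rank.** Our main theorem holds for an arbitrary spectrum, and the basis does not depend on the spectrum.

**Theorem 3.** *Let $n$ be a power of two and let $\mathbf A=\mathbf Y\mathbf\Sigma\mathbf V_n^T$. For $0\le\ell<n$, put $N=\min(\ell+2,\,n+1-\ell)$ and $\tau_j=\sigma_{\ell+1}/\sigma_j$. Then*

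$$\rho_\ell(\mathbf A)\ \ge\ \frac{\sqrt N}{17}\left(\sum_{i=0}^{\ell}\big(\sqrt{i+1}-\sqrt i\,\big)\,\tau_{\ell+1-i}^2\right)^{-1}.\tag{1}$$

*In particular, if $\sigma_{j+1}\le q\sigma_j$ for all $j\le\ell$, where $q<1$, then*

$$\rho_\ell(\mathbf A)\ \ge\ \tfrac1{17}\sqrt{(1-q^2)N}.\tag{2}$$

*Both bounds also hold when the columns of $\mathbf V_n$ are taken in reverse order.*

**Bound at Evenly Spaced Ranks.** A larger loss is possible if only every $M$-th rank has to be hard.

**Theorem 4.** *Let $n=KM$, where $K$ is a power of two and $M$ is a positive integer. There is an orthogonal $\mathbf V\in\mathbb R^{n\times n}$ with the following property. If $\mathbf A=\mathbf Y\mathbf\Sigma\mathbf V^T$ and $\sigma_{j+1}\le q\sigma_j$ for all $j$, where $q<1$, then*

$$\rho_{iM-1}(\mathbf A)\ \ge\ \tfrac1{34}(1-q^2)^{3/2}\,M\sqrt i\qquad\text{for all }1\le i\le K/2 .$$

**Discussion**

For $\ell\le n/2$ we have $N>\ell$. Under exponential decay, the whole curve $\ell\mapsto\rho_\ell(\mathbf A)$ on this range therefore lies above a multiple of $\sqrt\ell$. Moving to a nearby rank does not avoid the loss, and neither does exhaustive search over column sets.

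Taking $\mathbf Y=\mathbf V_n$ gives a positive definite example, so the bounds apply to the modified Nyström method. For the standard Nyström method, the residual is $\mathbf A^{1/2}(\mathbf I-\mathbf P)\mathbf A^{1/2}$, where $\mathbf P$ projects onto the selected columns of $\mathbf A^{1/2}$. Applying (2) to $\mathbf A^{1/2}$ shows that the spectral norm of this residual is at least $\frac1{17}\sqrt{(1-q)N}\,\sigma_{\ell+1}$.

Other dimensions can be handled by padding. If $n'\le n$ is a power of two, the same proof gives (1) and (2) for the basis $\mathbf V_{n'}\oplus\mathbf I$, with $n'$ in place of $n$.

### 3.3 Bounds on the Amount of Oversampling

Fix $B>1$. Let $s_\xi(k,\mathbf A)$ be the least $s\ge0$ for which some choice of at most $k+s$ columns and at most $k+s$ rows achieves

$$\|\mathbf A-\widetilde{\mathbf A}_k\|_\xi\le B\,\|\mathbf A-\mathbf A_k\|_\xi .$$

**Theorem 5.** (Oversampling) *Fix $B>1$, $\kappa>0$ and $0<\theta\le1$. Let $\sigma_j=\exp(-\kappa j^\theta)$ and $T_k=\kappa^{-1}k^{1-\theta}\ln k$.*

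*(a) If $n$ is a power of two and $\mathbf A=\mathbf Y\mathbf\Sigma\mathbf V_n^T$, then for all $k\le n/2$,*

$$s_2(k,\mathbf A)\ge\big(\tfrac14-o(1)\big)T_k .$$

*For $\theta=1$, the same bound holds for $s_F$. These bounds remain valid if $\widetilde{\mathbf A}_k$ is replaced by an arbitrary $\mathbf{CX}$.*

*(b) For every $\mathbf A$ with these singular values, all $k<n$ and $\xi\in\{2,F\}$,*

$$s_\xi(k,\mathbf A)\le\Big(\frac{2-\theta}{2\theta}+o(1)\Big)T_k .$$

*The $o(1)$ terms tend to zero as $k\to\infty$, uniformly in $m$, $n$ and $\mathbf A$.*

Part (b) is a routine consequence of Theorem 1, included to show that part (a) has the right order. Part (a) does not contradict the bound of [2] quoted in Section 1. It shows that, on our matrix, no selection rule and no core matrix can give a constant factor spectral norm guarantee with $s=O(1)$ at any large rank $k\le n/2$.

### 3.4 Optimality for a Matrix and Its Inverse

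Our last results limit what any real basis can do. The first is purely geometric.

**Theorem 6.** (Euclidean Length–Width Inequality) *Let $v_1,\dots,v_n$ be any orthonormal basis of $\mathbb R^n$, and let $1\le d\le n$. There are an elementary vector $z$ of $\operatorname{span}(v_1,\dots,v_d)$ and an elementary vector $x$ of $\operatorname{span}(v_d,\dots,v_n)$ with*

$$\langle z,v_d\rangle=\langle x,v_d\rangle=1\qquad\text{and}\qquad\|z\|^2\|x\|^2\le n .$$

The classical length–width inequality bounds the length of a shortest path times the size of a smallest cut by the number of edges; see [9, 14]. Fulkerson [10] extended it to elementary vectors of real subspaces. With unit weights his version gives $\|z\|_1\|x\|_1\le n$, and hence only $n^2$ for the product in Theorem 6.

**Theorem 7.** (Matrix and Inverse) *Let $\mathbf V\in\mathbb R^{n\times n}$ be orthogonal, and let $\mathbf A_{(q)}=\mathbf V\operatorname{diag}(q,q^2,\dots,q^n)\mathbf V^T$ for $0<q<1$. For every $0\le\ell<n$,*

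$$\limsup_{q\to0}\ \rho_\ell\big(\mathbf A_{(q)}\big)\,\rho_{n-1-\ell}\big(\mathbf A_{(q)}^{-1}\big)\le n .$$

*If $\mathbf V=\mathbf V_n$ and $n/4\le\ell\le3n/4$, then each of the two factors is at least $\frac1{34}\sqrt{(1-q^2)n}$ for every $q$.*

Theorem 1 bounds this limit by $(\ell+1)(n-\ell)$, which has order $n^2$ at the middle ranks. Theorem 7 lowers the bound to $n$. The shifted Walsh basis attains it, up to a constant, at all middle ranks at once.

## 4 A Worked Example

The stability experiment in [2] uses the spectrum $\sigma_j=2^{-j}$. Take this spectrum with right singular vectors $\mathbf V_n$, and let $B=2$. Then, for all $3\le k\le n/4$,

$$\tfrac14\log_2k-3.2\ \le\ s_2(k,\mathbf A)\ \le\ \big\lceil\tfrac12\log_2k\big\rceil+3 .$$

For the lower bound we may assume $s\le k$. Then $k+s\le n/2$, and (2) requires $4^{s+1}\ge\sqrt{3k}/34$. For the upper bound, inequality (9) in the Appendix shows that $4^s\ge\frac{64}3(k+s+1)$ suffices.

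The growth is slow, and we have not optimized the constant $17$. For this spectrum, (2) improves on the trivial bound $\rho_\ell\ge1$ only from $\ell=384$ onward. Our results are thus compatible with a small fixed oversampling working well at moderate ranks.

## 5 Conclusion

Exponential decay of the singular values does not guarantee that constant oversampling works even at a few large ranks below $n/2$. One explicit matrix needs logarithmic oversampling at all of them, and logarithmic oversampling suffices for every matrix with the same spectrum. It remains open whether a real matrix can lose a factor $\ell^{1/2+\epsilon}$ at all these ranks. By Theorem 7, a basis that does so uniformly as $q\to0$ must be easier in reverse order at the middle ranks.

## Appendix: Proofs

### A.1 Circuits of the Shifted Walsh Basis

It is convenient to allow sign changes. Call $(\pm1)$ an *admissible* basis of order $1$. An admissible basis of order $2n$ is obtained by running Algorithm 1 with the $a_j$ and the $b_j$ taken from two possibly different admissible bases of order $n$, and then negating any of the output vectors. The first and last vectors of an admissible basis are coordinate vectors, up to sign.

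**Lemma 1.** *Reversing both the order of the vectors and the order of the coordinates preserves admissibility.*

*Proof.* We use induction on the order. Let $J$ reverse the coordinates of $\mathbb R^{2n}$, and set

$$a_j^*=Jb_{n+1-j},\qquad b_j^*=Ja_{n+1-j},\qquad w_i^*=Jw_{2n+1-i}.$$

By induction, the $a_j^*$ and the $b_j^*$ come from admissible bases of the two halves. Also $w_1^*=a_1^*$ and $w_{2n}^*=b_n^*$.

Let $1\le j<n$ and $i=n-j$. Then $a_{i+1}^*=Jb_j$ and $b_i^*=Ja_{j+1}$. Since $n$ is even, the parities of the subscripts are exchanged, so $g_i^*=Jh_j$ and $h_i^*=Jg_j$. Hence

$$w_{2i}^*=\alpha(-g_i^*)+\beta h_i^*,\qquad -w_{2i+1}^*=\beta(-g_i^*)-\alpha h_i^* .$$

This is step 3 of the algorithm, up to permitted sign changes. ∎

A *circuit of degree $d$* is an elementary vector of $L_d$ that does not lie in $L_{d-1}$. The next lemma shows that circuits split into circuits.

**Lemma 2.** *Let $z=(x,y)$ be a circuit of degree $d\in\{2j,2j+1\}$ for an admissible basis of order $2n$, where $1\le j<n$. With respect to the bases of the two halves, $x$ is zero or a circuit of degree $j+1$, and $y$ is zero or a circuit of degree $j$. Moreover:*

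*(i) if $d=2j+1$, then exactly one of $x,y$ is nonzero;*

*(ii) if $d=2j$ and $\gamma=\langle z,w_d\rangle$, then $\langle z,g_j\rangle=\alpha\gamma$ and $\langle z,h_j\rangle=\beta\gamma$.*

*Proof.* Let $L_i^a$ and $L_i^b$ be the spans of the first $i$ basis vectors in the two halves. By construction,

$$L_{2j+1}=L^a_{j+1}\oplus L^b_j,\qquad L_{2j-1}=L^a_j\oplus L^b_{j-1}.$$

Suppose $d=2j+1$. Both $(x,0)$ and $(0,y)$ lie in $L_d$ and are supported within the support of $z$. Both are therefore multiples of $z$, so one of them vanishes. The remaining half is elementary in $L^a_{j+1}$ or in $L^b_j$. It has the stated degree because $z\notin L_{2j-1}$.

Suppose $d=2j$. Then $\gamma\ne0$ and $z-\gamma w_{2j}\in L_{2j-1}$. This gives (ii), and shows that $x\in L^a_{j+1}\setminus L^a_j$ and $y\in L^b_j\setminus L^b_{j-1}$.

To see that $x$ is elementary, let $x'\in L^a_{j+1}$ be supported within the support of $x$. Choose $t$ with $x'-tx\in L^a_j$. The vector $(x'-tx,0)$ lies in $L_{2j-1}$ and is supported within the support of $z$, so it is a multiple of $z$. Since $z\notin L_{2j-1}$, it is zero, and $x'=tx$. The argument for $y$ is the same. ∎

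For a circuit $z$ of degree $d$ and an integer $t\ge0$, define

$$W_t(z)=\sum_{i=\max(1,\,d-t)}^{d}\langle z,v_i\rangle^2,$$

and set $W_t(0)=0$. Let $f_n(d)=\min(d+1,\,n+2-d)$. Let $\omega_d=\beta^2$ for odd $d$ and $\omega_d=\alpha^2$ for even $d$.

**Lemma 3.** *Every circuit $z$ of degree $d$ for an admissible basis of order $n$ satisfies*

*(a) $\|z\|^2\ge\omega_d\sqrt{f_n(d)}\;W_0(z)$;*

*(b) $W_1(z)\le\alpha^{-2}\,W_0(z)$;*

*(c) $W_t(z)\le\alpha^{-4}\sqrt{t/f_n(d)}\;\|z\|^2$ for $t=1,2,4,8,\dots$*

*Proof.* If $d=1$, then $z$ is a multiple of $v_1$. If $d=n$, then $z$ has one nonzero entry and is not orthogonal to the signed coordinate vector $v_n$, so it is a multiple of $v_n$. In both cases $f_n(d)=2$ and $W_t(z)=\|z\|^2$ for all $t$, and the three claims hold. This settles orders $1$ and $2$, and the extreme degrees in every order.

We proceed by induction. Let the order be $2n$, and let $d\in\{2j,2j+1\}$ with $1\le j<n$. Write $z=(x,y)$, $\gamma=\langle z,w_d\rangle$ and $\phi=\min(j+1,\,n+1-j)$. Then

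$$f_n(j)\ge\phi,\qquad f_n(j+1)\ge\phi,\qquad f_{2n}(d)\le2\phi .\tag{3}$$

*Claim (a).* Apply the induction hypothesis to the two halves, using Lemma 2. Since $g_j$ has odd index in its half and $h_j$ has even index,

$$\|z\|^2\ge\sqrt\phi\,\big(\beta^2\langle z,g_j\rangle^2+\alpha^2\langle z,h_j\rangle^2\big).$$

If $d$ is even, Lemma 2(ii) makes the right side equal to

$$2\alpha^2\beta^2\sqrt\phi\,\gamma^2=\alpha^2\sqrt{2\phi}\,\gamma^2 .$$

If $d$ is odd, then $\gamma=\beta\langle z,g_j\rangle-\alpha\langle z,h_j\rangle$, and one of these two terms vanishes by Lemma 2(i). The right side then equals

$$\sqrt\phi\,\gamma^2=\beta^2\sqrt{2\phi}\,\gamma^2 .$$

In both cases (3) gives (a).

*An inequality for the sums $W_t$.* Let $t\ge1$. Each $w_i$ with $d-2t\le i\le d$ lies in the span of $a_{j+1-t},\dots,a_{j+1}$ and $b_{j-t},\dots,b_j$, where nonpositive subscripts are omitted. Bessel's inequality gives

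$$W_{2t}(z)\le W_t(x)+W_t(y).\tag{4}$$

*Claim (b).* If $d$ is odd, then $W_1(z)=\langle z,g_j\rangle^2+\langle z,h_j\rangle^2$. This equals $\gamma^2/\beta^2$ or $\gamma^2/\alpha^2$, and $\alpha<\beta$. If $d$ is even, then (4), the induction hypothesis and Lemma 2(ii) give

$$W_1(z)\le W_2(z)\le W_1(x)+W_1(y)\le\alpha^{-2}\big(\alpha^2\gamma^2+\beta^2\gamma^2\big)=\alpha^{-2}\gamma^2 .$$

*Claim (c).* The case $t=1$ follows from (a) and (b), since $\omega_d\ge\alpha^2$. Every larger power of two has the form $2t$ with $t$ a power of two. By (4), the induction hypothesis and (3),

$$W_{2t}(z)\le\alpha^{-4}\sqrt{t/\phi}\,\big(\|x\|^2+\|y\|^2\big)\le\alpha^{-4}\sqrt{2t/f_{2n}(d)}\;\|z\|^2 .\qquad∎$$

**Lemma 4.** *Take an admissible basis of order $n$. Let $0\le\ell<n$ and $N=f_n(\ell+1)$, and let $z$ be an elementary unit vector of $L_{\ell+1}$. For any weights $u_0\ge u_1\ge\dots\ge u_\ell\ge0$,*

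$$\sum_{i=0}^\ell u_i\langle z,v_{\ell+1-i}\rangle^2\le\frac{17}{\sqrt N}\sum_{i=0}^\ell\big(\sqrt{i+1}-\sqrt i\,\big)u_i .\tag{5}$$

*If also $u_i\le q^{2i}u_0$ for all $i$, where $0<q<1$, then the right side is at most $17u_0/\sqrt{(1-q^2)N}$.*

*Proof.* For $1\le r\le\ell+1$, let $E_r=\sum_{i=0}^{r-1}\langle z,v_{\ell+1-i}\rangle^2$. We claim that

$$E_r\le17\sqrt{r/N}.\tag{6}$$

The vector $z$ is a circuit of some degree $d=\ell+1-\delta$ with $\delta\ge0$. If $r\le\delta$, then $E_r=0$. If $r\ge N$, then (6) follows from $E_r\le1$.

Otherwise $\delta<r<N$. Choose a power of two $t$ with $r-\delta\le t<2(r-\delta)$. Since $f_n(d)\ge N-\delta$, Lemma 3(c) gives

$$E_r\le W_t(z)\le\sqrt2\,\alpha^{-4}\sqrt{\frac{r-\delta}{N-\delta}}\le\sqrt2\,\alpha^{-4}\sqrt{\frac rN}.$$

This proves (6), because $\sqrt2\,\alpha^{-4}=8+6\sqrt2<17$.

Set $u_{\ell+1}=0$. The left side of (5) equals $\sum_{i=0}^\ell(u_i-u_{i+1})E_{i+1}$, and all the differences are nonnegative. Inserting (6) and summing by parts gives (5). Finally, Jensen's inequality yields

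$$\sum_{i\ge0}\big(\sqrt{i+1}-\sqrt i\,\big)q^{2i}=(1-q^2)\sum_{i\ge0}\sqrt{i+1}\,q^{2i}\le\Big((1-q^2)\sum_{i\ge0}(i+1)q^{2i}\Big)^{1/2}=\frac1{\sqrt{1-q^2}} .\qquad∎$$

### A.2 Proof of Theorem 3

We start with a standard duality estimate, valid for any $\mathbf V$. Let $\mathbf C$ consist of the columns indexed by $S$, and let $z$ be a unit vector that vanishes on $S$. Put $y=\mathbf Y\mathbf\Sigma^{-1}\mathbf V^Tz$. Then $\mathbf A^Ty=z$, so $\mathbf C^Ty=0$ and $(\mathbf A-\mathbf{CX})^Ty=z$ for every $\mathbf X$. Therefore

$$\|\mathbf A-\mathbf{CX}\|_2^2\ge\|y\|^{-2}=\Big(\sum_j\sigma_j^{-2}\langle z,v_j\rangle^2\Big)^{-1}.\tag{7}$$

Now let the basis be admissible and $|S|\le\ell$. Take $z$ to be an elementary unit vector of $L_{\ell+1}$ that vanishes on $S$. The weights $u_i=\sigma_{\ell+1-i}^{-2}$ are nonincreasing in $i$, so Lemma 4 and (7) give (1) and (2).

Permuting the columns of $\mathbf A$ does not change $\rho_\ell(\mathbf A)$. The statement about the reverse order thus follows from Lemma 1. ∎

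### A.3 Proof of Theorem 4

Let $c_1,\dots,c_M$ be an orthonormal basis of $\mathbb R^M$ whose entries all have square at most $2/M$, such as the discrete cosine basis. Let $v_1,\dots,v_K$ be the columns of $\mathbf V_K$. Define column $(j-1)M+t$ of $\mathbf V$ to be $v_j\otimes c_t$.

The coordinates of $\mathbb R^K\otimes\mathbb R^M$ form $M$ groups of size $K$, indexed by the second factor. If $|S|\le iM-1$, then some group $r$ contains at most $i-1$ members of $S$. Choose an elementary unit vector $x$ of $\operatorname{span}(v_1,\dots,v_i)$ that vanishes at these positions. Let $e_r$ be the $r$-th coordinate vector of $\mathbb R^M$. Then $z=x\otimes e_r$ is a unit vector that vanishes on $S$, and

$$\sum_{j,t}\sigma_{(j-1)M+t}^{-2}\langle z,v_j\otimes c_t\rangle^2\le\frac2{M(1-q^2)}\sum_{j\le i}\sigma_{jM}^{-2}\langle x,v_j\rangle^2\le\frac{34\,\sigma_{iM}^{-2}}{M(1-q^2)^{3/2}\sqrt i}.\tag{8}$$

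The first step sums a geometric series in $t$. The second is Lemma 4, using $\sigma_{(j+1)M}\le q\sigma_{jM}$ and $f_K(i)\ge i$. Combining (7) and (8) completes the proof. ∎

### A.4 Proof of Theorem 5

Constants in this proof depend only on $B$, $\kappa$ and $\theta$. Note that $T_k=o(k)$.

*(a)* Suppose that $\ell=k+s$ columns give $\|\mathbf A-\mathbf{CX}\|_2\le B\sigma_{k+1}$. We may assume $s\le T_k$. For large $k\le n/2$ we then have $\ell<n$, $\ell=(1+o(1))k$, and $N\ge k-s\ge k/2$.

By concavity of $j^\theta$, the hypothesis of (2) holds with $q=\exp(-\kappa\theta(\ell+1)^{\theta-1})$. For this $q$, the quantity $1-q^2$ is at least a positive constant times $k^{\theta-1}$. Hence $\rho_\ell(\mathbf A)\ge c\,k^{\theta/2}$ for a constant $c>0$, and so

$$B^2\sigma_{k+1}^2\ge c\,k^{\theta/2}\sigma_{\ell+1}^2 .$$

Taking logarithms and using concavity again,

$$\frac\theta2\ln k-O(1)\le2\kappa\big((\ell+1)^\theta-(k+1)^\theta\big)\le2\kappa\theta k^{\theta-1}s .$$

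This is the claimed bound. If $\theta=1$, then $\|\mathbf A-\mathbf A_k\|_F^2\le\sigma_{k+1}^2/(1-e^{-2\kappa})$. A Frobenius norm guarantee then implies a spectral norm guarantee with a different constant $B$, and the same argument applies.

*(b)* If $\ell=k+s\ge n$, take all columns and $n$ independent rows, so that $\widetilde{\mathbf A}=\mathbf A$. Otherwise let $\eta^2=(\ell+1)\sum_{j>\ell}\sigma_j^2$, and choose $\mathbf C$ and $\mathbf R$ by applying Theorem 1 to $\mathbf A$ and $\mathbf A^T$. Since

$$\mathbf A-\widetilde{\mathbf A}=(\mathbf A-\mathbf C\mathbf C^\dagger\mathbf A)+\mathbf C\mathbf C^\dagger(\mathbf A-\mathbf A\mathbf R^\dagger\mathbf R),$$

we have $\|\mathbf A-\widetilde{\mathbf A}\|_F\le2\eta$. Optimality of the truncated SVD gives $\|\widetilde{\mathbf A}-\widetilde{\mathbf A}_k\|_\xi\le\|\widetilde{\mathbf A}-\mathbf A_k\|_\xi$. By the triangle inequality,

$$\|\mathbf A-\widetilde{\mathbf A}_k\|_\xi\le\|\mathbf A-\mathbf A_k\|_\xi+4\eta .\tag{9}$$

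Comparison with an integral gives $\sum_{j>\ell}\sigma_j^2=O(\ell^{1-\theta})\sigma_{\ell+1}^2$, so $\eta^2=O(\ell^{2-\theta})\sigma_{\ell+1}^2$. Fix $\epsilon>0$ and take $s=\lceil(1+\epsilon)\frac{2-\theta}{2\theta}T_k\rceil$. Then

$$\ln\frac{\sigma_{k+1}^2}{\sigma_{\ell+1}^2}\ge2\kappa\theta(\ell+1)^{\theta-1}s\ge(1+\epsilon-o(1))(2-\theta)\ln k .$$

Thus $\eta=o(\sigma_{k+1})$. Since $\sigma_{k+1}\le\|\mathbf A-\mathbf A_k\|_\xi$, inequality (9) gives the factor $B$ for all large $k$. ∎

### A.5 Proof of Theorem 6

We use Kakutani's theorem [12]: if a map with closed graph assigns to each point of a nonempty compact convex set $Q\subset\mathbb R^n$ a nonempty convex subset of $Q$, then some point belongs to its own image.

Let $L=\operatorname{span}(v_1,\dots,v_d)$ and $L'=\operatorname{span}(v_d,\dots,v_n)$. Then

$$\langle z,x\rangle=\langle z,v_d\rangle\langle x,v_d\rangle\qquad\text{for all }z\in L,\ x\in L'.\tag{10}$$

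Let $\mathcal Z$ and $\mathcal X$ be the finite sets of elementary vectors of $L$ and of $L'$, respectively, whose inner product with $v_d$ is $1$. Choose $\Gamma\ge1$ that bounds all their entries in absolute value, and let $Q=[1/\Gamma,\Gamma]^n$.

*Step 1: a weighted least squares problem.* For $w\in Q$, let $x(w)$ be the minimizer of $\sum_iw_i^2x_i^2$ over all $x\in L'$ with $\langle x,v_d\rangle=1$. It is unique and depends continuously on $w$. Write the minimum as $\Lambda(w)^2$ with $\Lambda(w)>0$, and define

$$z(w)_i=w_i^2\,x(w)_i/\Lambda(w)^2 .$$

By optimality, $z(w)$ is orthogonal to $v_{d+1},\dots,v_n$, so $z(w)\in L$. Also $\langle z(w),x(w)\rangle=1$, so (10) gives $\langle z(w),v_d\rangle=1$. The vectors $x(w)$ and $z(w)$ have the same sign pattern.

*Step 2: conforming vectors.* Let $\mathcal X(w)$ and $\mathcal Z(w)$ consist of the members of $\mathcal X$ and $\mathcal Z$ that conform to this sign pattern. If a nonzero $x'\in L'$ conforms to it, then (10) gives $\langle x',v_d\rangle=\langle x',z(w)\rangle>0$. Rescaling the terms in Theorem 2 therefore expresses $x(w)$ as a convex combination of members of $\mathcal X(w)$. In the same way, $z(w)$ is a convex combination of members of $\mathcal Z(w)$.

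For $x'\in\mathcal X(w)$ and $z'\in\mathcal Z(w)$, the products $x_i'z_i'$ are nonnegative. They sum to $1$ by (10), so

$$|x_i'|\,|z_i'|\le1\qquad\text{for every }i.\tag{11}$$

*Step 3: a fixed point.* Define

$$\Phi(w)=\big\{u\in Q:\ |x_i'|\le u_i\ \text{ and }\ u_i|z_i'|\le1\ \text{ for all }i,\ x'\in\mathcal X(w),\ z'\in\mathcal Z(w)\big\}.$$

This set is closed and convex. By (11) and the choice of $\Gamma$, it contains the point with coordinates

$$u_i=\max\Big(1/\Gamma,\ \max_{x'\in\mathcal X(w)}|x_i'|\Big).$$

If $\tilde w$ is close enough to $w$, every nonzero entry of $x(w)$ keeps its sign in $x(\tilde w)$. Then $\mathcal X(w)\subseteq\mathcal X(\tilde w)$ and $\mathcal Z(w)\subseteq\mathcal Z(\tilde w)$, so $\Phi(\tilde w)\subseteq\Phi(w)$. Hence $\Phi$ has closed graph, and there is a point $w\in\Phi(w)$.

*Step 4: the estimate.* Fix this $w$ and write $\Lambda=\Lambda(w)$. Every $x'\in\mathcal X(w)$ satisfies $\|x'\|^2\le\sum_iw_i|x_i'|$. Every $z'\in\mathcal Z(w)$ satisfies $\|z'\|^2\le\sum_i|z_i'|/w_i$. The convex combinations of Step 2 involve no cancellation in any coordinate. Averaging over them and applying the Cauchy–Schwarz inequality gives

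$$\min_{x'\in\mathcal X}\|x'\|^2\le\sum_iw_i|x(w)_i|\le\sqrt n\,\Lambda,$$

$$\min_{z'\in\mathcal Z}\|z'\|^2\le\sum_i\frac{|z(w)_i|}{w_i}=\frac1{\Lambda^2}\sum_iw_i|x(w)_i|\le\frac{\sqrt n}\Lambda .$$

The product of the two bounds is $n$. ∎

### A.6 Proof of Theorem 7

Let $d=\ell+1$, and take $z$ and $x$ from Theorem 6. The vectors of $L_d$ that vanish wherever $z$ does are exactly the multiples of $z$. We can therefore choose a set $S$ of $d-1$ zeros of $z$ such that the vectors of $L_d$ vanishing on $S$ are again exactly the multiples of $z$. Since $z\notin L_{d-1}$, restriction to $S$ is a bijection from $L_{d-1}$ to $\mathbb R^S$.

For $y\in\mathbb R^n$, let $\mathbf Gy$ be the vector of $L_{d-1}$ that agrees with $y$ on $S$. The matrix $\mathbf G$ does not depend on $q$, and its columns outside $S$ are zero. Thus $\mathbf A_{(q)}\mathbf G^T$ has the form $\mathbf{CX}$, where $\mathbf C$ consists of the $\ell$ columns indexed by $S$.

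We have $(\mathbf I-\mathbf G)v_i=0$ for $i<d$. The vector $(\mathbf I-\mathbf G)v_d$ lies in $L_d$, vanishes on $S$, and has inner product $1$ with $v_d$, so it equals $z$. Consequently

$$\rho_\ell\big(\mathbf A_{(q)}\big)\le q^{-2d}\big\|\mathbf A_{(q)}(\mathbf I-\mathbf G)^T\big\|_F^2=\sum_{i\ge d}q^{2(i-d)}\|(\mathbf I-\mathbf G)v_i\|^2 .$$

The right side tends to $\|z\|^2$ as $q\to0$.

The right singular vectors of $\mathbf A_{(q)}^{-1}$ are $v_n,\dots,v_1$, and $v_d$ is in position $n-\ell$. The same argument with $x$ in place of $z$ gives

$$\limsup_{q\to0}\rho_{n-1-\ell}\big(\mathbf A_{(q)}^{-1}\big)\le\|x\|^2 .$$

The first claim follows from $\|z\|^2\|x\|^2\le n$.

For the second claim, apply (2) to $\mathbf V_n$ at rank $\ell$, and to the reversed basis at rank $n-1-\ell$. In both cases $N=\min(\ell+2,\,n+1-\ell)\ge n/4$. ∎
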